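# Turning without leaning: wobble-free steering of a pendulum actuated spherical robot

Claude

*Autonomous unpublished manuscript*

## Abstract

A pendulum actuated spherical robot normally steers by leaning, which tilts and shakes its camera. We ask whether its two motors can steer it with no lean at all. We use the coupled three-body dynamics on a horizontal plane, with no slipping and no pivoting friction. The answer depends on the equivalent length $\ell$ of the pendulum and the radius $r$ of the hull. If $\ell>r$ and one coincidence among the inertias is excluded, every smooth path can be followed at low speed with the lean identically zero. Position and heading errors can be made arbitrarily small, and the end poses are exact. The pendulum keeps up an arbitrarily small lateral swing, which the drive motor uses to pump yaw momentum. If $\ell<r$, zero-lean motions with bounded speed and small pitch, swing, yaw rate and acceleration turn in essentially one direction, however long they last. They therefore cannot follow an S-shaped path accurately. For every value of $\ell$, given enough time, every smooth path can be followed from rest to rest with arbitrarily small lean, pitch and swing.

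## Nomenclature

| Symbol | Meaning |
|---|---|
| $\phi,\ \theta,\ \psi$ | Heading, lean and spin angles of the hull |
| $\alpha,\ \beta$ | Pitch of the yoke, and pendulum angle relative to the yoke |
| $x,\ v,\ \Omega$ | Horizontal position of the hull center, forward speed, and yaw rate $\dot\phi$ |
| $r,\ M,\ I_h$ | Hull radius, total mass, and moment of inertia of the hull |
| $m_p,\ r_p,\ \mu$ | Pendulum mass, offset of its center of mass, and $\mu=m_pr_p$ |
| $Y_i,\ J_i$ | Principal moments of the yoke and pendulum about the hull center |
| $\ell$ | Equivalent length $J_1/\mu$ of the pendulum |
| $\mathbf K$ | Angular momentum about the contact point |
| $T_s,\ T_p$ | Drive torque and pendulum torque |
| $A,\ T$ | Swing amplitude and duration of a maneuver |

## 1 Introduction

The shell of a spherical robot protects its sensors, which makes these robots attractive for inspection and surveillance [3]. A common design has three bodies. A yoke hangs on an axle inside the hull, and a pendulum hangs from the yoke. One motor turns the hull about the axle, and the other moves the pendulum sideways. The displaced weight makes the axle lean, and the robot then rolls along a curve. A camera on the yoke shares the lean and its oscillations, which are called wobble.

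Decoupled models [4] omit the interaction between driving and steering. Schroll [5] and Singhal et al. [1, 2] use coupled models that reproduce the wobble. In the low-speed turns analyzed in [1], the mean lean is proportional to the curvature, so slowing down does not remove it. That work also compares controllers in simulation. Controlling the lean alone loses the commanded radius and excites the pendulum. A blended controller damps the wobble but settles at a nonzero lean. This leaves a basic question: must a robot with these two motors lean in order to steer?

Existing results address other objectives. Gajbhiye and Banavar [6] study local controllability of a sphere with an internal pendulum. Madhushani et al. [7] prove semi-global tracking of the hull center, using three independent torques. Ivanova and Pivovarova [8] construct gaits for a ball with a spherical pendulum. The inequality $\ell>r$ appears there, with reference to [9], as the condition for solving the inverse dynamics. Vizi et al. [10] find non-tilted steady turns, at special yaw rates, for a unicycle with a sliding mass. The single-motor robots of [11, 12] steer by modulating the motor speed, without holding an axle level. To our knowledge, no earlier result decides whether the two-motor robot can follow a path at zero lean.

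Our starting point is a constant of integration that is set to zero in the precession formula of [1]. It represents a yaw momentum, and it changes when the robot accelerates while the pendulum is displaced. We control it by synchronizing a small forward acceleration with a small lateral swing. Generating nonholonomic momentum by periodic shape changes is a classical idea [13, 14]. We also use virtual holonomic constraints [15], averaging [16], and a standard invariant-cone argument. The role of the center of oscillation has a parallel in the zero dynamics of vertical take-off aircraft [17].

The contributions are as follows. All assume rolling without slipping or pivoting friction.

- Section 2 gives a momentum form of the dynamics in which the yoke is free to pitch. Every result also holds for the model of [1], where the pitch is locked.
- Section 3 proves an obstruction for $\ell<r$. A zero-lean motion with bounded speed and small pitch, swing, yaw rate and acceleration cannot make both a left turn and a right turn of appreciable size (Theorem 1).
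- Section 4 constructs a controller under which the robot behaves, on average, like a unicycle with controlled forward and yaw accelerations (Theorem 2). For $\ell>r$ and $J_1\ne J_3+Y_3$, it follows every smooth path slowly and to any accuracy, with zero lean and a small sustained swing. For all parameters, it does so from rest to rest with arbitrarily small lean (Theorem 3).

## 2 Modeling and Dynamics

### 2.1 Reference frames and Euler angles

We use the angles of [1] and add the pitch $\alpha$. The $y$-axis is vertical, $|\theta|<\pi/2$, and the orientations are

$$
\begin{aligned}
\text{hull: }&R_y(\phi)R_x(\theta)R_z(\psi),\\
\text{yoke: }&R_y(\phi)R_x(\theta)R_z(\alpha),\\
\text{pendulum: }&R_y(\phi)R_x(\theta)R_z(\alpha)R_x(\beta).
\end{aligned}
$$

Unless stated otherwise, components refer to the columns $e_1,e_2,e_3$ of $R_y(\phi)$. These point forward, upward and sideways, and they satisfy $\dot e_1=-\Omega e_3$ and $\dot e_3=\Omega e_1$.

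The hull has isotropic inertia $I_h>0$. The hull and yoke have their centers of mass at the hull center. About that point, the yoke and pendulum have inertia tensors $\mathbb Y=\operatorname{diag}(Y_1,Y_2,Y_3)$ and $\mathbb J=\operatorname{diag}(J_1,J_2,J_3)$ in their own frames, with $Y_i>0$. The pendulum's center of mass is at $r_p\mathbf n$, where $0<r_p<r$ and

$$
\mathbf n=\big(\cos\beta\sin\alpha,\ \ \sin\beta\sin\theta-\cos\beta\cos\alpha\cos\theta,\ \ -\sin\beta\cos\theta-\cos\beta\cos\alpha\sin\theta\big).\tag{1}
$$

The time derivative of this vector is $\boldsymbol\nu=(\dot n_1+\Omega n_3,\ \dot n_2,\ \dot n_3-\Omega n_1)$.

### 2.2 Non-holonomic constraints

Rolling without slipping gives the velocity of the hull center:

$$
\mathbf V=\boldsymbol\omega_h\times re_2=ve_1+r\dot\theta e_3,\qquad v=-r\dot\psi\cos\theta.\tag{2}
$$

As in [1], the ground exerts no torque about the contact point.

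### 2.3 Equations of motion

Let $\boldsymbol\omega_h,\boldsymbol\omega_y,\boldsymbol\omega_p$ be the angular velocities of the three bodies. The angular momentum about the contact point is

$$
\mathbf K=I_h\boldsymbol\omega_h+\mathbb Y\boldsymbol\omega_y+\mathbb J\boldsymbol\omega_p+Mr\,e_2\times\mathbf V+\mu\,(r e_2\times\boldsymbol\nu+\mathbf n\times\mathbf V).\tag{3}
$$

The admissible virtual displacements are spanned by three rotations of the whole robot about the contact point and two joint rotations. The motors do no work in the first three. These give $d\mathbf K/dt=\mu\boldsymbol\nu\times\mathbf V+\mu g\,e_2\times\mathbf n$, or

$$
\begin{aligned}
\dot K_1&=-\Omega K_3+\mu r\dot\theta\,\nu_2+\mu g\,n_3,\\
\dot K_2&=\mu(v\nu_3-r\dot\theta\,\nu_1),\\
\dot K_3&=\Omega K_1-\mu v\nu_2-\mu g\,n_1.
\end{aligned}\tag{4}
$$

The two joint equations express $T_s$ and $T_p$ in terms of the state and the accelerations. Hence a curve satisfying (2) is a motion, for suitable torques, exactly when it satisfies (4). Torques are assumed piecewise continuous.

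In the *pitch-locked model* of [1], $\alpha\equiv0$ is an ideal constraint. Its reaction is a torque along $e_3$. The first two equations of (4) therefore remain valid, and the third only determines the reaction.

We use the constants

$$
\begin{gathered}
N=Mr+I_h/r,\qquad I_v=I_h+Y_2+J_2,\qquad B=Y_1+r(N-\mu),\\
D=J_1-\mu r=\mu(\ell-r),\qquad \Delta=J_1-J_3-Y_3.
\end{gathered}\tag{5}
$$

Here $N>\mu$ and $B>0$. Also $D+B>0$, because $J_1+Mr^2-2\mu r\ge m_p(r-r_p)^2$. The inequality $\ell>r$ says that the pendulum's center of oscillation lies outside the hull. Every axisymmetric pendulum has $\Delta=-Y_3\neq0$.

### 2.4 Classes of motions

A motion is *wobble-free* if $\theta\equiv0$. This is stricter than the constant lean sought in [1].

Fix any speed limit $\bar v>0$. A motion is *$\varepsilon$-gentle* if, at all times,

$$
|v|\le\bar v,\qquad |\alpha|,\ |\dot\alpha|,\ |\beta|,\ |\dot\beta|,\ |\Omega|,\ |\dot v|\le\varepsilon .
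$$

A *path* is a smooth unit-speed plane curve $\Gamma:[0,L]\to\mathbb R^2$ with a continuous real heading $\chi_\Gamma$, so that $\Gamma'=e_1(\chi_\Gamma)$. A motion *follows the path within $\varepsilon$* if

$$
|x(t)-\Gamma(s(t))|+|\phi(t)-\chi_\Gamma(s(t))|\le\varepsilon
$$

for some continuous nondecreasing map $s$ of its time interval onto $[0,L]$. The heading is included because the camera should look along the path.

## 3 Analysis of wobble-free motion

### 3.1 Equations at zero lean

Put $\theta\equiv0$, and write $s_\beta=\sin\beta$, $c_\beta=\cos\beta$, and likewise for $\alpha$. In the yoke frame, $\mathbb Y\boldsymbol\omega_y+\mathbb J\boldsymbol\omega_p$ has components

$$
\begin{aligned}
h_1&=J_1\dot\beta+(Y_1+J_1)\Omega s_\alpha,\\
h_2&=(Y_2+J_2c_\beta^2+J_3s_\beta^2)\Omega c_\alpha+(J_2-J_3)s_\beta c_\beta\dot\alpha,\\
h_3&=(J_2-J_3)s_\beta c_\beta\Omega c_\alpha+(Y_3+J_2s_\beta^2+J_3c_\beta^2)\dot\alpha .
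\end{aligned}
$$

Equation (3) becomes

$$
\begin{aligned}
K_1&=h_1c_\alpha-h_2s_\alpha-\mu rc_\beta(\dot\beta+\Omega s_\alpha),\\
K_2&=q-\mu vs_\beta,\qquad q:=I_h\Omega+h_1s_\alpha+h_2c_\alpha,\\
K_3&=-(N-\mu c_\beta c_\alpha)v+h_3+\mu r\big(\Omega s_\beta-\tfrac{d}{dt}(c_\beta s_\alpha)\big).
\end{aligned}\tag{6}
$$

The first two equations of (4) become

$$
\dot K_1=-\Omega K_3-\mu gs_\beta,\qquad \dot q=\mu\dot v\,s_\beta-\mu v\Omega c_\beta s_\alpha.\tag{7}
$$

At constant speed and zero pitch, the yaw momentum $q$ is conserved. An acceleration that is correlated with $\beta$ changes it.

### 3.2 Model simplification

Assume $\ell\ne r$, and let $\xi=(\beta,K_1,q)$. Along an $\varepsilon$-gentle wobble-free motion, (6) gives

$$
(K_1,q)=(D\dot\beta,\ I_v\Omega)+O(\varepsilon)\big(|\beta|+|\dot\beta|+|\Omega|\big),\qquad K_3=-(N-\mu)v+O(\varepsilon).
$$

The constants depend only on the robot and $\bar v$. For small $\varepsilon$, the first relation can be inverted:

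$$
\dot\beta=K_1/D+O(\varepsilon)|\xi|,\qquad \Omega=q/I_v+O(\varepsilon)|\xi|.\tag{8}
$$

Define $\tilde\beta=\beta-(N-\mu)vq/(\mu gI_v)$. Using (7), (8) and $|\dot v|\le\varepsilon$, we obtain

$$
\dot{\tilde\beta}=K_1/D+O(\varepsilon)|\xi|,\qquad \dot K_1=-\mu g\tilde\beta+O(\varepsilon)|\xi|,\qquad \dot q=O(\varepsilon)|\xi|.\tag{9}
$$

To leading order, the pendulum is thus an oscillator when $\ell>r$ and a saddle when $\ell<r$.

### 3.3 An obstruction to steering

Write $\Omega^\pm=\max(\pm\Omega,0)$.

**Theorem 1.** *Let $\ell\ne r$. There are $\varepsilon_0,C>0$, depending only on the robot and $\bar v$, such that every $\varepsilon$-gentle wobble-free motion with $\varepsilon\le\varepsilon_0$ has the following properties.*

1. *If $\beta=\dot\beta=\Omega=0$ at one instant, then $\Omega\equiv0$.*
2. *If $\ell<r$, then, whatever the duration of the motion,*
$$
\min\Big\{\int\Omega^+dt,\ \int\Omega^-dt\Big\}\le C\varepsilon .
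$$
*If, moreover, the motion is defined for all real $t$, then $\Omega$ vanishes either identically or nowhere.*

*Proof.* By (9), $|\dot\xi|\le C|\xi|$. So $\xi$ vanishes identically or nowhere. Together with (6) and (8), this proves part 1.

For part 2, assume that $\xi$ never vanishes. Put $\lambda=\sqrt{-\mu g/D}$ and

$$
z_\pm=\tilde\beta\pm\frac{K_1}{\lambda D},\qquad z_0=q,\qquad |z|=\max(|z_-|,|z_0|,|z_+|).
$$

The norms $|z|$ and $|\xi|$ are equivalent, uniformly for $|v|\le\bar v$. Also $|z|\le C\varepsilon$. Equation (9) reads

$$
\dot z_\pm=\pm\lambda z_\pm+O(\varepsilon)|z|,\qquad \dot z_0=O(\varepsilon)|z|.
$$

Choose $\varepsilon_0$ so that each error term is at most $\lambda|z|/4$. Whenever $z_-$, $z_0$ or $z_+$ attains the maximum, the one-sided logarithmic derivatives of its modulus lie, respectively, in

$$
[-\tfrac54\lambda,-\tfrac34\lambda],\qquad[-\tfrac14\lambda,\tfrac14\lambda],\qquad[\tfrac34\lambda,\tfrac54\lambda].
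$$

These intervals are disjoint and ordered. If two coordinates tie for the maximum, the later one in the list therefore overtakes the earlier one. Hence time splits into at most three consecutive intervals, on which the maximum is attained by $z_-$, $z_0$ and $z_+$, in that order.

On the first interval, $|z|$ decays at rate at least $3\lambda/4$. On the third, it grows at least at that rate. Since $|\Omega|\le C|z|$ and $|z|\le C\varepsilon$, these two intervals contribute $O(\varepsilon)$ to $\int|\Omega|\,dt$. On the middle interval, $q\ne0$, and (8) gives $\Omega=q/I_v+O(\varepsilon)|q|$. After decreasing $\varepsilon_0$, the yaw rate has a constant nonzero sign there. This proves the inequality.

For a motion defined on all of $\mathbb R$, a nonempty first or third interval would make $|z|$ unbounded. So only the middle interval occurs. ∎

The proof does not use the third equation of (4), so it also covers the pitch-locked model.

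## 4 Controller design

### 4.1 Approach

Choose a lean ratio $k\ge0$ and a cruising speed $v_0$ such that

$$
kv_0=0,\qquad D_k:=D+k(D+B)>0,\qquad \Delta_k:=(1+k)\Delta+kY_1\ne0.\tag{10}
$$

The wobble-free choice $k=0$ is allowed when $\ell>r$ and $\Delta\ne0$. For any robot, $v_0=0$ with a large $k$ is allowed, because $D+B>0$ and $Y_1>0$.

Let $\delta=1/T$ and $\tau=\delta t$. We impose the virtual constraints

$$
\theta=k\beta,\qquad \alpha=\delta^2\big(u_1(\tau)+u_2(\tau)\beta\big).\tag{11}
$$

The functions $u_1,u_2$ are smooth and vanish near $\tau=0$ and $\tau=1$. The constant part of the pitch will accelerate the robot, and the part synchronized with the swing will steer it. Throughout, $|\beta|$ is small and $\eta=(1+k)\beta$.

**Reduced equations.** Define

$$
w=(\Omega,\ v-v_0),\qquad y=(K_2,K_3)-v_0\,(\mu n_3,\ -N-\mu n_2),
$$

regarded as column vectors. We consider states with $w=O(\delta)$. By (11), $\alpha$ and $\dot\alpha$ are $O(\delta^2)$.

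First let $v_0=0$. Reflection in the plane of $e_2,e_3$ reverses $\alpha,\dot\alpha,\Omega,v,K_2,K_3$ and preserves $\theta,\beta,K_1$. Since $\mathbf K$ is linear in the velocities, (3) has the form

$$
\begin{aligned}
K_1&=d(\beta)\dot\beta+O(\delta^2),\\
y&=P(\beta)w+m(\beta)\dot\alpha+\tilde m(\beta)\dot\beta\alpha+O(\delta^3),
\end{aligned}\tag{12}
$$

with smooth coefficients. Evaluating (3) at $\alpha=\dot\alpha=\Omega=v=0$ gives

$$
d(\beta)=(1+k)(J_1-\mu r\cos\eta)+k(Y_1+rN-\mu r\cos\eta),\qquad d(0)=D_k .
$$

From (6),

$$
P(0)=\operatorname{diag}(I_v,\ \mu-N),\qquad m(0)=(0,\ Y_3+J_3-\mu r).
$$

By (1), $\mathbf n=(\alpha\cos\beta,-\cos\eta,-\sin\eta)+O(\alpha^2)$. Substitution in (4) gives

$$
\begin{aligned}
\dot K_1&=\big(\mu rk(1+k)\dot\beta^2-\mu g\big)\sin\eta+v_0(N-\mu\cos\beta)\Omega+O(\delta^2),\\
\dot y&=\dot\beta\,Qw+b\,\dot\beta\dot\alpha+\tilde b\,\dot\beta^2\alpha+f\alpha+O(\delta^3),
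\end{aligned}\tag{13}
$$

where

$$
Q=\begin{pmatrix}\mu rk\sin\eta&-\mu(1+k)\cos\eta\\ d(\beta)&-\mu(1+k)\sin\eta\end{pmatrix},
$$

$$
b=(-\mu rk\cos\beta,\ 0),\qquad \tilde b=(\mu rk\sin\beta,\ 0),\qquad f=(0,\ -\mu g\cos\beta).
$$

Now let $v_0\ne0$, so that $k=0$. By (6), $K_1$ does not contain $v$, and $y$ is $(K_2,K_3)$ with $v$ replaced by $v-v_0$. The same replacement occurs in the last two equations of (4), apart from the extra term $-\mu v_0\Omega c_\beta s_\alpha=O(\delta^3)$. The first equation gains $v_0(N-\mu c_\beta c_\alpha)\Omega$, which is accounted for in (13). Thus (12) and (13) hold in both cases.

**Torques.** Under (11), the map $(\dot\beta,w)\mapsto(K_1,y)$ is affine. At $\delta=0$, its matrix is $\operatorname{diag}(d,P)$, which is invertible for small $|\beta|$. For small $\delta$, equations (4) and (11) therefore form a smooth ordinary differential equation for $(\beta,K_1,y)$.

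The same invertibility shows that (4), together with prescribed second derivatives of the two errors in (11), determines all five accelerations. Prescribe $\ddot e=-2\dot e-e$ for each error $e$. The joint equations then give $T_s,T_p$ as a smooth feedback of the state and time that keeps (11) invariant.

**Swinging runs.** When $u=0$, the set $w=0$ is invariant. On it the heading and forward speed are constant, and

$$
\dot\beta=K_1/d(\beta),\qquad \dot K_1=\big(\mu rk(1+k)K_1^2/d(\beta)^2-\mu g\big)\sin\eta .\tag{14}
$$

The linearization at the origin has frequency $\omega=\sqrt{\mu g(1+k)/D_k}$. The system is reversible under $(K_1,t)\mapsto(-K_1,-t)$, so all nearby orbits are closed. We call the corresponding motions *swinging runs*.

The amplitude $A=\max|\beta|$ and a uniformly increasing phase are smooth coordinates on a punctured neighborhood of the origin. Let $\langle\cdot\rangle$ denote the time average over one orbit. Since (14) is odd in $(\beta,K_1)$,

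$$
\langle\beta\rangle=0,\qquad\langle\beta^2\rangle=\tfrac12A^2+O(A^3),\qquad\langle\dot\beta^2\rangle=\tfrac12\omega^2A^2+O(A^3).\tag{15}
$$

**Slow variables.** At leading order, the equation for $y$ is a linear differential equation in the angle $\beta$, as in Chaplygin's treatment of rolling bodies of revolution. Let $S=QP^{-1}$, and define $\Phi(\beta)$ and $p$ by

$$
\frac{d\Phi}{d\beta}=S\Phi,\qquad\Phi(0)=\mathrm{Id},\qquad y=\delta\,\Phi(\beta)\,p .
$$

From now on, $O(\delta^j)$ means $\delta^j$ times a smooth function of the reduced state, $\tau$ and $\delta$. We have

$$
w=\delta P^{-1}\Phi p+O(\delta^2),\qquad \dot\alpha=\delta^2u_2\dot\beta+O(\delta^3).
$$

Eliminating $w$ between (12) and (13) gives

$$
\dot p=\delta\,\Phi^{-1}\Big[\dot\beta^2(b-Sm)u_2+\big(\dot\beta^2(\tilde b-S\tilde m)+f\big)(u_1+u_2\beta)\Big]+O(\delta^2).\tag{16}
$$

To remove the sideways rocking and the cruising displacement from the position, put

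$$
\tilde x=x-r\theta e_3-v_0\int_0^te_1\,dt'.
$$

By (2), $\dot{\tilde x}=(v-v_0-r\theta\Omega)e_1$. Hence $A,p,\phi,\tilde x,\tau$ all have rates $O(\delta)$.

**Averaged system.** The leading term of $\dot A$ is

$$
\delta\,v_0\,\frac{\partial A}{\partial K_1}\,(N-\mu\cos\beta)\,(P^{-1}\Phi p)_1 .
$$

It is odd in $K_1$, so its average is zero by reversibility. The averaged amplitude is therefore constant. Write the average of the leading term of (16) as $\delta Gu$, and define

$$
H=\Big\langle\begin{pmatrix}1&0\\-rk\beta&1\end{pmatrix}P^{-1}\Phi\Big\rangle,\qquad \zeta=Hp .
$$

With primes denoting $d/d\tau$, the averaged system is

$$
\phi'=\zeta_1,\qquad\tilde x'=\zeta_2\,e_1(\phi),\qquad\zeta'=HG\,u.\tag{17}
$$

If $HG$ is invertible, this is a unicycle whose yaw and forward accelerations are both controlled.

**Lemma 1.** *Under (10), $G$ and $H$ are invertible for all sufficiently small $A>0$.*

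*Proof.* We have $H=P(0)^{-1}+O(A)$. The first column of $G$ is $(0,-\mu g)+O(A)$. Use $\Phi^{-1}=\mathrm{Id}-\beta S(0)+O(\beta^2)$, $f=f(0)+O(\beta^2)$ and (15). The second column is then

$$
\tfrac12A^2\Big[\omega^2\big(b(0)-S(0)m(0)\big)-S(0)f(0)\Big]+O(A^3).
$$

The first row of $S(0)$ is $\big(0,\ \mu(1+k)/(N-\mu)\big)$. Since $\mu g(1+k)=\omega^2D_k$,

$$
\begin{aligned}
G_{12}&=\frac{\mu\omega^2A^2}{2(N-\mu)}\Big[D_k-(1+k)(Y_3+J_3-\mu r)-kr(N-\mu)\Big]+O(A^3)\\
&=\frac{\mu\omega^2\Delta_k}{2(N-\mu)}A^2+O(A^3).
\end{aligned}\tag{18}
$$

Also $G_{11}G_{22}=O(A^3)$. Hence $\det G=\mu g\,G_{12}+O(A^3)$, which is nonzero for small $A>0$. ∎

**The pitch-locked model.** Replace the second constraint in (11) by $\dot v=\delta^2(u_1+u_2\beta)$, and replace $y_2$ by $v-v_0$. The equations for $K_1$ and $y_1$ keep their form with $\alpha=0$. Now $P(0)=\operatorname{diag}(I_v,1)$, the second row of $Q$ is zero, and $S_{12}(0)=-\mu(1+k)$. Equation (16) becomes

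$$
\dot p=\delta\,\Phi^{-1}\binom01(u_1+u_2\beta).
$$

Thus $G_{11}=O(A)$, $G_{21}=1+O(A)$, $G_{22}=O(A^2)$ and $G_{12}=\frac12\mu(1+k)A^2+O(A^3)$. Lemma 1 and (17) hold, and no condition on $\Delta_k$ is needed.

### 4.2 Results

We use the one-frequency averaging theorem [16, §52] in the following form. Consider

$$
\dot I=\delta F(I,\vartheta,\delta),\qquad\dot\vartheta=\varpi(I)+\delta F_0(I,\vartheta,\delta),
$$

with smooth right-hand sides that are periodic in $\vartheta$, and with $\varpi>0$. Let $\bar I$ solve $\bar I'=\langle F(\bar I,\cdot,0)\rangle$ with $\bar I(0)=I(0)$. Suppose that $\bar I$ stays in a compact subset of the domain for $0\le\tau\le1$. Then, for small $\delta$, the solution exists on $[0,1/\delta]$ and satisfies $|I(t)-\bar I(\delta t)|\le C\delta$. The constant is uniform in the initial phase and in parameters ranging over a compact set.

A *command* is a pair of smooth functions $\sigma,\chi$ on $[0,1]$ such that $\sigma$ and $\chi'$ vanish near both ends. It defines a curve $\gamma$ by $\gamma'=\sigma\,e_1(\chi)$ and a choice of $\gamma(0)$.

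**Theorem 2.** *Assume (10), and let $A>0$ be sufficiently small. For each command there are $T_0,C$ with the following property. Let $T\ge T_0$, and start at any phase of the swinging run of amplitude $A$, with $\phi(0)=\chi(0)$ and $\tilde x(0)=\gamma(0)$. Then there is an input $u$ for which the motion exists on $[0,T]$ and satisfies*

$$
\begin{gathered}
\theta=k\beta,\qquad|\beta|\le A+C/T,\qquad|\dot\beta|\le2\omega A,\\
|\alpha|+|\dot\alpha|\le C/T^2,\qquad|\Omega|+|v-v_0|+|\dot v|\le C/T,\\
|\phi(t)-\chi(t/T)|+|\tilde x(t)-\gamma(t/T)|\le C/T .
\end{gathered}\tag{19}
$$

*At time $T$ the robot is again on a swinging run, and $\phi(T)=\chi(1)$. If $\sigma\not\equiv0$, then also $\tilde x(T)=\gamma(1)$.*

*Proof.* Initially $p=0$. The input

$$
u=(HG)^{-1}(\chi'',\ \sigma')\tag{20}
$$

gives (17) the solution $\phi=\chi$, $\zeta=(\chi',\sigma)$, $\tilde x=\gamma$.

Apply the averaging theorem with $I=(A,p,\phi,\tilde x,\tau)$. It gives the last line of (19), bounds $p$, and keeps the amplitude within $C\delta$ of its initial value. The bounds on $\beta$ and $\dot\beta$ follow. The bounds on the pitch follow from (11). Finally, $w$ is $\delta$ times a smooth function of variables with bounded rates, so $w$ and $\dot w$ are $O(\delta)$.

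It remains to make the terminal values exact. Suppose $\sigma\not\equiv0$. Replace $(\sigma,\chi)$ in (20) by

$$
(\sigma,\chi)+\sum_{i=1}^5a_i(\sigma_i,\chi_i),
$$

where the smooth functions $\sigma_i,\chi_i$ vanish near $0$, and $\sigma_i',\chi_i''$ vanish near $1$. Let $E(a)$ be the terminal value of $(p,\phi,\tilde x)$ in the averaged system.

Choose three of the variations to change $\sigma(1)$, $\chi(1)$ and $\chi'(1)$ independently. Choose the other two with support in $(0,1)$. To first order, these two change only $\gamma(1)$, by

$$
\int_0^1\big(\sigma_i\,e_1(\chi)-\sigma\chi_i\,e_3(\chi)\big)\,d\tau .
$$

Narrow bumps in $\sigma_i$ and in $\chi_i$, placed where $\sigma\ne0$, give two independent vectors. So the Jacobian $E'(0)$ is invertible.

Let $E_\delta(a)$ be the terminal value for the actual robot. It is continuous, and $|E_\delta-E|\le C\delta$ on a fixed ball about $0$. The map

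$$
a\longmapsto a-E'(0)^{-1}\big(E_\delta(a)-E(0)\big)
$$

has size at most $C_1(|a|^2+\delta)$. For small $\delta$, it sends the ball $|a|\le2C_1\delta$ into itself. Brouwer's theorem gives $a=O(\delta)$ with $E_\delta(a)=E(0)$. This correction preserves (19).

At time $T$ we now have $y=0$ and $\alpha=\dot\alpha=0$. When the pitch and its rate vanish, $y=Pw$ holds exactly. Hence $w=0$, and the robot is on a swinging run.

If $\sigma\equiv0$, omit $\tilde x$ from $E$ and use only the first three variations. ∎

In particular, take $k=0$, $\sigma\equiv0$ and any $v_0>0$. When $\ell>r$ and $\Delta\ne0$, the robot then executes any heading command, spread over a long enough time, at speed $v_0+O(1/T)$ and with zero lean. The command may contain any sequence of left and right turns.

We can now answer the question of the introduction.

**Theorem 3.**

1. *Let $\ell>r$ and $\Delta\ne0$. For every path and every $\varepsilon>0$, some $\varepsilon$-gentle wobble-free motion follows the path within $\varepsilon$. It starts and ends exactly at the end poses of the path, with $v=\Omega=0$ and the pendulum swinging.*
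2. *Let $\ell<r$. For every path whose curvature takes both signs, there is $\varepsilon>0$ such that no $\varepsilon$-gentle wobble-free motion follows it within $\varepsilon$.*
3. *For all parameters, every path and every $\varepsilon>0$, some $\varepsilon$-gentle motion with $|\theta|\le\varepsilon$ follows the path within $\varepsilon$. It starts and ends at complete rest, exactly at the end poses. If $\ell>r$ and $\Delta\ne0$, the lean can be kept identically zero except in the first and last unit of time, when the robot rocks on the spot.*

*The same statements hold in the pitch-locked model, without the condition on $\Delta$.*

*Proof.* Choose a smooth nondecreasing map $s$ of $[0,1]$ onto $[0,L]$ that is constant near both ends. Use the command $\sigma=s'$, $\chi=\chi_\Gamma\circ s$, for which $\gamma=\Gamma\circ s$.

For part 1, apply Theorem 2 with $k=v_0=0$, so that $\tilde x=x$. First choose $A$ small, and then choose $T$ large.

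For part 2, the heading of the path rises by some $\kappa>0$ on one interval and falls by at least $\kappa$ on another. A motion that follows it within $\varepsilon$ has both $\int\Omega^+dt$ and $\int\Omega^-dt$ at least $\kappa-2\varepsilon$. For small $\varepsilon$, this contradicts Theorem 1.

For part 3, take $v_0=0$ and $k$ satisfying (10), with $k=0$ when that is allowed. Theorem 2 gives the main part of the motion. For small $A$ and large $T$, both $|\theta|$ and $|x-\tilde x|=r|\theta|$ are as small as required.

It remains to start and stop the swing. Consider motions with $\alpha=\Omega=v=0$, and put $\eta=\theta+\beta$ without imposing (11). Along them, $\phi$ and $\tilde x$ are constant, and the last two equations of (4) hold identically. Since $B>0$, the first equation can be solved for $\ddot\theta$ near equilibrium, with $\ddot\eta$ as the input. Its linearization is

$$
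D\ddot\eta+B\ddot\theta=-\mu g\eta .
$$

The output $\rho=D\eta+B\theta$ satisfies $\ddot\rho=-\mu g\eta$. Thus $\rho$ and its first three derivatives are coordinates in which the linearization is a chain of four integrators. It is therefore controllable.

By the inverse function theorem, as in the linear test for local controllability [18, §3.1], every state at distance $O(A)$ from equilibrium can be joined to equilibrium in unit time. This holds in either direction, along a trajectory of size $O(A)$. Attach such a trajectory at each end of the main motion. At rest $\theta=0$, so $x=\tilde x$ and the end poses are exact. ∎

Theorem 1(1) shows that a gentle wobble-free motion starting from complete rest never turns. So the initial swing in part 1, or the brief initial lean in part 3, cannot be omitted, although either can be arbitrarily small.

For the inertias used in [1], $\ell=4r_p/3$ and $\Delta_k=-I_y$, where $I_y=Y_1=Y_3$. The threshold is then $r_p=3r/4$. The swing frequency $\sqrt{g/(\ell-r)}$ is large just above it. This is consistent with the rapid pendulum oscillations reported in [1] when only the lean is controlled.

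The condition $\ell>r$ can be met by a pendulum lying entirely in the lower hemisphere. A uniform circular arc of radius $R$ and half-angle $a_0$, lying in the plane of the swing, has $\ell=Ra_0/\sin a_0$. For $R=0.8r$ and $a_0=75^\circ$, this is about $1.08r$.

## 5 Conclusion and future work

Curvature does not impose any positive minimum lean on a pendulum actuated spherical robot that is given enough time. Whether the lean can vanish exactly, along gentle motions on all paths, is decided by the pendulum's center of oscillation. It can when that point lies outside the hull and $\Delta\neq0$. It cannot when that point lies inside. No additional actuator is needed, and joint friction changes only the required torques, since it does not enter (4).

The results have three main limits. First, the cases $\ell=r$, and $\ell>r$ with $\Delta=0$, are covered only by Theorem 3(3). Second, the obstruction concerns gentle motions and does not exclude violent maneuvers. Third, the controller assumes an exact model and free pivoting. If the hull cannot pivot, then $\Omega=\dot\psi\sin\theta$, and zero lean forces straight motion. Future work should determine how much pivoting friction the pumping can overcome, find the least lean needed in a given time when $\ell<r$, and test the controller on hardware.
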